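\documentclass[onefignum,onetabnum]{siamonline250211}
\usepackage{amsmath,amssymb}
\newsiamremark{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\headers{Provable Quantization in Every Format}{}

\begin{document}

\title{Provable Quantization in Every Format: An Isoperimetric Theorem for Two Arbitrary Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Post-training quantization (PTQ) pipelines often rotate the weights of a neural network and then store them in a low-precision format. Formats are compared by their mean squared error $D$ on a Gaussian vector, whereas the quantized model is judged by calibration error, perplexity, or accuracy. Existing theory connects the two only for particular codebooks or particular losses. This paper proves that, after a random rotation, squared error is the worst case for \emph{every} format. The main result is an isoperimetric theorem for two arbitrary subsets of the sphere in $\R^N$: among all sets of a given measure, a cap is asymptotically the farthest from a randomly rotated copy of any other set. Neither set needs any product, lattice, or convex structure. Hence every format comes within $o(1)$ of every set of directions of measure $(D+\varepsilon)^{N/2}$, and this threshold is exact for each format. An arbitrarily small dither turns proximity into membership, which gives guarantees for any measurable loss of any network. In particular, a format that attains the Shannon limit for Gaussian squared error is optimal among rotated formats for every loss. For calibration error, the arithmetic mean in the error formula of OPTQ is replaced by a geometric mean, again in every format. The proof generates the rotation by a random walk on the group $O(N,N)$. The results establish that good quantized weights exist; they do not give an efficient search.
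\end{abstract}

\section{Introduction}\label{sec:intro}
The cost of serving large language models has made weight quantization a routine step in their deployment. A post-training quantization (PTQ) method makes two choices: a \emph{format}, which is the set of weight vectors that can be stored, and a rule for selecting one of them. Formats now include integer grids with group scales, lattice codes \cite{quipsharp}, trellis codes \cite{qtip}, and grids with low-rank corrections or low-rank scales (see \cite{lower}). The standard selection rules are OPTQ \cite{optq} and its descendants, such as Qronos \cite{qronos}, often applied after a random rotation \cite{quip}.

Zhang, Zhang, Colbert, and Saab \cite{source} bounded the layer-wise calibration error of OPTQ and Qronos on a uniform grid. They left guarantees for perplexity and zero-shot accuracy as an open problem. Behind that problem lies a question about the format itself: given a network and a loss, when does the format contain a weight vector with small loss? We give a sharp answer, for all randomly rotated formats, in terms of two numbers. One is the mean squared error of the format on a Gaussian vector. The other is the volume of the set of acceptable weights.

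\subsection{Contributions}\label{sec:contributions}
Our results place no structural assumption on the format or on the loss.

\paragraph{An isoperimetric theorem for two arbitrary sets}
\begin{itemize}
\item For any two subsets $B,C$ of the sphere, the distance from $C$ to a random rotation of $B$ is, up to $o(1)$, at most what it would be if $C$ were a cap of the same measure (\cref{thm:main}). The error is uniform over all pairs of sets, and the failure probability is exponentially small.
\item The set $B$ may be a lattice code of full dimension, a trellis code of unbounded memory, a learned codebook, or a continuous family such as a grid plus a low-rank matrix. Such sets cannot be treated one coordinate at a time. The proof instead follows all pairs in $C\times B$ along a random walk on $O(N,N)$.
\end{itemize}

\paragraph{Guarantees for arbitrary losses}
\begin{itemize}
\item With an arbitrarily small dither, a format with Gaussian error $D$ meets every measurable set of directions of measure $(D+\varepsilon)^{N/2}$ (\cref{thm:exact}). The set may be defined by population perplexity or by accuracy.
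\item Every format that attains the Shannon limit for squared error needs the smallest possible number of bits, among rotated formats, for every loss (\cref{rem:bits}).
\item A network that tolerates Gaussian weight noise can be quantized at the corresponding rate, group by group, with no penalty for depth (\cref{cor:noise}).
\end{itemize}

\paragraph{A geometric-mean bound on the calibration error}
In every rotated format, the optimal calibration error is controlled by $\det(X^\top X+\lambda I)^{1/N}$ (\cref{thm:calibration}). This is the type of spectral dependence found in the lower bounds of \cite{lower}.

\subsection{Preliminaries and Notation}\label{sec:notation}
We write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm, $\Sph$ for the unit sphere of $\R^N$, and $\sigma$ for its uniform probability measure. The matrix $U$ is Haar distributed on $O(N)$. For subsets of $\Sph$, $\dist$ and $\angle$ denote the infimum of the Euclidean distance and of the angle between their points. The mean width of a nonempty $B\subset\Sph$ is
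\[
\rho(B)=\int \sup_{y\in B}\,u\cdot y\ d\sigma(u)\in[0,1].
\]
The letter $K$ denotes a constant that may change from line to line. It may depend on fixed parameters such as $\varepsilon$ and $\delta$, but not on $N$ or on the sets. Terms $o(1)$ vanish as $N\to\infty$ with the same uniformity. The published facts we use are collected in \cref{app:facts}.

\subsection{Quantization preliminaries}\label{sec:quant}
A \emph{format} is a set $\F=\{sy: s\ge0,\ y\in B\}$ with $B\subset\Sph$ nonempty. The number $s$ is the usual real scale. If $B$ is finite we call $\F$ finite, and it uses $N^{-1}\log_2|B|$ bits per weight, not counting the scale. For example, an alphabet $\mathcal A$ gives the format of all nonnegative multiples of vectors in $\mathcal A^N$. The \emph{Gaussian error} of a format is
\begin{equation}\label{eq:D}
D(\F)=\tfrac1N\,\E\dist(\xi,\F)^2=1-\rho(B)^2+O(N^{-1/2}),\qquad \xi\sim\mathcal N(0,I).
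\end{equation}
The second equality holds because $\dist(u,\F)^2=1-(\sup_{y\in B}u\cdot y)_+^2$ for $u\in\Sph$, and the supremum is a $1$-Lipschitz function of $u$.

The rotated format is $U\F$. The rotation is drawn independently of the weights, the loss, and the format, and is known to the decoder. The format may depend on the weights and on the data in any way.

\section{Background and Related Work}\label{sec:background}

\subsection{Existing Guarantees for Quantization}
Most guarantees concern the calibration error $\|Xw-Xq\|$ of one algorithm on one grid, where the rows of $X$ are calibration samples \cite{gpfq,quip,source}. OPTQ is Babai's nearest plane algorithm \cite{birnick,chen}. Its behavior on unseen data is studied in \cite{george}, and its high-rate behavior after a Haar rotation in \cite{highrate,li}. WaterSIC \cite{watersic} adapts the step sizes to $X$ and comes within $0.255$ bit of the waterfilling bound at high rate. Saab, Zhang, and Zhang \cite{lower} prove lower bounds for several classes of formats. Their bounds involve geometric means of singular values, whereas several known upper bounds involve arithmetic means, and they ask whether this difference can be removed.

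The closest result to ours is that of Harbuzova, Ordentlich, and Polyanskiy \cite{hop}. They show that one random Gaussian codebook is within $0.11$ bit of waterfilling for all quadratic losses simultaneously. Their proof uses the independence of exponentially many codewords. So does random coding for general losses, where the link between the volume of good weights and their description length goes back to \cite{hinton} and was implemented in \cite{miracle}. A rotated format has fewer than $N^2$ random parameters, and its codewords are strongly dependent. We allow every format and every loss, but unlike \cite{hop} we fix the loss before drawing the rotation.

For end-to-end losses, the linearity theorem of \cite{higgs} relates perplexity to squared weight error, and DiscQuant \cite{discquant} bounds a first-order approximation of the loss. Both rest on a local expansion.

\subsection{Related Geometry and the Origin of Our Tools}
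When $B$ is a cap, our theorem is a consequence of L\'evy's isoperimetric inequality; see \cite{barnes} for a refinement that measures the intersection with a random cap. Gordon's theorem \cite{gordon} tells when a random subspace misses a set, and Klartag and Regev \cite{kr} show that a random equator samples any set that is not too small. We know of no published theorem giving the sharp exponential threshold for an arbitrary $B$.

That a random walk on a noncompact group selects a point of its boundary is a classical idea \cite{furstenberg}. We also borrow from spin glass theory: Poisson--Dirichlet weights, the Ghirlanda--Guerra identities \cite{gg}, and the argument behind Talagrand's positivity principle, all presented in \cite{panchenko}. Obtaining those identities at an extremal value of the perturbation parameters is adapted from Mourrat \cite{mourrat}. The new elements are the potential \eqref{eq:potential} and its monotonicity along the walk (\cref{lem:drift}).

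\section{Distance to a Randomly Rotated Codebook}\label{sec:main}
This section proves the following theorem.

\begin{theorem}[Caps Are the Farthest Sets from Every Codebook]\label{thm:main}
There is an absolute constant $\kappa>0$ with the following property. For every $\delta\in(0,1)$, every $N\ge N_0(\delta)$, every nonempty $B\subset\Sph$, and every nonempty Borel $C\subset\Sph$,
\begin{equation}\label{eq:main}
\angle(C,UB)\le\Bigl(\arccos\rho(B)-\arcsin\bigl(\sigma(C)^{1/N}\bigr)\Bigr)_+ +\delta
\end{equation}
with probability at least $1-e^{-\kappa\delta^2N}$. If $C$ is a cap, the reverse inequality with $-\delta$ in place of $\delta$ holds with the same probability.
\end{theorem}

Isoperimetry and concentration reduce the theorem to the following statement.

\begin{proposition}\label{prop:core}
Fix $\varepsilon,\delta\in(0,1]$. There is no sequence of dimensions $N\to\infty$ and sets $B,C\subset\Sph$ such that
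\begin{equation}\label{eq:hyp}
\sigma(C)^{2/N}\ge1-\rho(B)^2+\varepsilon\qquad\text{and}\qquad\PP\bigl(\dist(C,UB)\le\delta\bigr)\to0 .
\end{equation}
\end{proposition}

In \cref{sec:walk} we describe a random product of matrices acting on pairs in $C\times B$. It stretches a typical pair, and a pair that it does not stretch is nearly matched by a Haar rotation. In \cref{sec:potential} we define a potential that measures the supply of unstretched pairs and is initially positive by \eqref{eq:hyp}. In \cref{sec:drift} we show that the potential increases until a match exists.

\subsection{A Random Walk That Generates the Rotation}\label{sec:walk}
Let $O(N,N)$ be the group of linear maps of $\R^N\times\R^N$ that preserve $\|c\|^2-\|y\|^2$. For $g\in O(N,N)$ and $c_0,y_0\in\Sph$, the two halves of $g(c_0,y_0)$ have the same nonzero norm. We write
\begin{equation}\label{eq:state}
g(c_0,y_0)=e^{\ell}(c,y),\qquad \ell\in\R,\quad c,y\in\Sph .
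\end{equation}
By the hyperbolic CS decomposition \cite{higham}, there are $O_1,\dots,O_4\in O(N)$ and a nonnegative diagonal $\Lambda$ with
\[
g=\begin{pmatrix}O_1&0\\0&O_2\end{pmatrix}
\begin{pmatrix}\cosh\Lambda&\sinh\Lambda\\ \sinh\Lambda&\cosh\Lambda\end{pmatrix}
\begin{pmatrix}O_3&0\\0&O_4\end{pmatrix}.
\]
Given such a decomposition, put $U(g)=-O_3^\top O_4$ and $S(g)=\sech(\Lambda)O_2^\top$.

Let $G$ be an $N\times N$ matrix with independent entries uniform on $\{\pm N^{-1/2}\}$, and let $\widehat G=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. For a step size $\tau>0$, independent copies $G_k$, and an independent Haar matrix $O$, define
\[
g_0=\begin{pmatrix}O&0\\0&I\end{pmatrix},\qquad g_{k+1}=\exp\bigl(\sqrt\tau\,\widehat G_k\bigr)g_k .
\]
We decompose $g_kg_0^{-1}$ by a fixed rule and absorb $O$ into $O_3$. Then $U(g_k)$ is Haar distributed for every $k$. For a smooth function $F$ on the group, write
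\[
\dot F=\frac{d}{ds}\Big|_{s=0}F(e^{s\widehat G}g),\qquad
\G F=\frac12\,\E_G\,\frac{d^2}{ds^2}\Big|_{s=0}F(e^{s\widehat G}g).
\]
The next lemma is a direct computation, given in \cref{app:walk}.

\begin{lemma}[Geometry of the Walk]\label{lem:walk}
With the notation of \eqref{eq:state}:
\begin{enumerate}
\item[(i)] If $\delta\le1$ and $e^\ell\|S(g)y\|\le\delta^2/8$, then $\|c_0-U(g)y_0\|\le\delta$.
\item[(ii)] $\dot\ell=c^\top Gy$, $\dot c=Gy-\dot\ell c$, and $\dot y=G^\top c-\dot\ell y$. Moreover $\G\ell=1-\frac1N$ and $\G(c,y)=-\frac12(1-\frac1N)(c,y)$.
\item[(iii)] If $\tau$ is small enough in terms of $N$, then $\frac1N\E\|S(g_k)\|_F^2\le\frac1{1+k\tau}+\frac{Kk\tau}{N}$.
\end{enumerate}
\end{lemma}

\subsection{The Potential}\label{sec:potential}
Assume the first condition in \eqref{eq:hyp}. We fix constants, depending only on $\varepsilon$ and $\delta$, in the following order. First,
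\begin{gather*}
\varepsilon_0=\frac{\varepsilon}{16},\qquad \delta_0=\frac{\delta^2}8,\qquad \alpha=\frac{\delta_0^2}{40},\qquad
\theta_0=\frac{\varepsilon_0}{4\log(1/\delta_0)},\qquad \gamma=\frac{\theta_0^2}{20(1+1/\alpha)},\\
T=\frac3\alpha+\frac{4(2+1/\alpha)}\gamma,\qquad b_{\max}=\frac{4e^{6T}}{\varepsilon^2}.
\end{gather*}
Next, choose a smooth function $V:\R\to\R$ with $V'\ge\theta_0$ that equals $\theta_0\ell$ for $\ell\le0$, is affine on $[1,\infty)$, and has $V(1)\ge4(1+\sqrt{b_{\max}})$. Then choose $a_{\min}\ge8/\varepsilon_0$ so large that
\begin{equation}\label{eq:amin}
\frac{2\bigl(1+\sqrt{b_{\max}}+\max V'\bigr)^2}{a_{\min}}\le\frac{\theta_0^2}{8(1+\sqrt{b_{\max}})},
\end{equation}
and put $a_t=a_{\min}e^{2(T-t)}$ for $t\in[0,T]$. Let $C_0\subset C$ and $B_0\subset B$ be $(1/a_0)$-nets with at most $(3a_0)^N$ points each. Finally choose $\beta>1$ with $2\log(3a_0)/\beta\le\varepsilon_0/8$.

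Let $(\pi_i)_{i\ge1}$ be Poisson--Dirichlet weights with parameter $1/\beta$ (see \cref{lem:facts}). Given $t\in[0,T]$ and $b'\in[0,4/\varepsilon^2]$, put $a=a_t$ and $b=b'e^{6t}$, and take independent vectors
\[
x_i\sim\mathcal N(0,\tfrac aN I)\quad(i\ge1),\qquad z\sim\mathcal N(0,\tfrac bN I).
\]
A \emph{state} is a triple $(i,c_0,y_0)$ with $c_0\in C_0$ and $y_0\in B_0$. Given $g$, it determines $x=x_i$ and, by \eqref{eq:state}, $(\ell,c,y)$. Its score is
\begin{equation}\label{eq:score}
H=-V(\ell)+x\cdot c+z\cdot y+\nu\sum_j u_jW_j,\qquad \nu=N^{-1/16},\quad u_j\in[0,2].
\end{equation}
The last term is a vanishing perturbation. The list $(W_j)$ consists of $W_1=x\cdot c$, $W_2=z\cdot y$, $W_3=V'(\ell)$, and, for each integer $0\le k\le\log N$,
\[
N^{-1/2}J_k\cdot y^{\otimes k},\qquad N^{-1/2}J_k'\cdot c^{\otimes k},\qquad N^{-1/2}J''_{k,i}\cdot c^{\otimes k}.
\]
Here $J_k,J_k',J''_{k,i}$ are independent standard Gaussian tensors of order $k$.

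Let $Z=\sum\pi_ie^{\beta NH}$, summed over states, and let $\av{\cdot}$ denote the average over independent states (\emph{replicas}) drawn with probabilities $\pi_ie^{\beta NH}/Z$. In expressions involving $Z$ or $\av\cdot$, the expectation $\E$ is over the weights and the Gaussian variables, with $g$ fixed. Let $\omega_b\ge0$ solve $\omega_b(1+\omega_b)=b$, so that $\sqrt b-\frac12\le\omega_b\le\sqrt b$, and define
\[
k_1(a)=\frac a2+\frac12\log(ea),\qquad
k_2(b)=\max_{0\le r<1}\Bigl\{r\sqrt b+\tfrac12\log(1-r^2)\Bigr\}=\omega_b-\tfrac12\log(1+\omega_b).
\]
Then $k_2\ge0$ and $2bk_2'(b)=\omega_b$. The potential is
\begin{equation}\label{eq:potential}
\Psi(t,g)=\max_{b',u}\Phi(t,g;b',u),\qquad
\Phi=\frac{\E\log Z}{\beta N}-k_1(a)-k_2(b)-\sum_j(u_j-1)^2 .
\end{equation}

Informally, $z$ selects a random cap whose size is tuned by $b$. Among the pairs whose $y$ lies in that cap, the vectors $x_i$ measure the volume occupied by the points $c$. The potential is the normalized logarithm of the ratio between this volume and that of the cap, with a charge $V(\ell)$ for stretching.

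Derivatives of $\Phi$ in $t$ and $g$ are always taken with $(b',u)$ fixed. A prime on $i,x,c,y$, or on a function of them, marks a second replica. The following two lemmas are proved in \cref{app:basic,app:replica}.

\begin{lemma}[Bounds and Derivatives]\label{lem:basic}
Uniformly in $t,g,b',u$, the norms $\|x\|,\|z\|$ have bounded moments of every order under $\E\av\cdot$, and the following hold for large $N$.
\begin{enumerate}
\item[(i)] $\Psi(0,g_0)\ge2\varepsilon_0$, and $\Phi\le\sqrt b+\varepsilon_0/4-\E\av{V(\ell)}$.
\item[(ii)] With $M=xy^\top+cz^\top-(V'(\ell)+x\cdot c+z\cdot y)\,cy^\top$,
\begin{align}
2\,\G\Phi&=\beta\,\E\av{\|M\|_F^2-\Tr(M^\top M')}-\E\av{2V'(\ell)+x\cdot c+z\cdot y}+o(1),\label{eq:gen}\\
2\,\partial_t\Phi&=2\bigl(a+1-\E\av{x\cdot c}\bigr)+6\bigl(\E\av{z\cdot y}-\omega_b\bigr)+o(1).\label{eq:dt}
\end{align}
Also $\E_G\dot\Phi=0$ and $\E_G\dot\Phi^2\le K/N$.
\item[(iii)] At a maximizer in \eqref{eq:potential} with $b>0$, we have $\E\av{z\cdot y}\ge\omega_b-o(1)$. If $b<4$, then $\E\av{z\cdot y}=\omega_b+o(1)$.
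\end{enumerate}
\end{lemma}

Now consider any sequence of dimensions $N\to\infty$, sets, points $(t,g)$, and maximizers in \eqref{eq:potential} with $\sqrt b\ge\varepsilon_0/2$. Pass to a subsequence along which $a$ and $b$ converge and the following array, indexed by replicas, converges in law under $\E\av\cdot$: the inner products among $z$ and all the vectors $x,c,y$, the values $V'(\ell)$, and the indicators of $i=i'$. Moments converge too. We call the result a \emph{limit array} and keep the same notation for it. Its Gram matrices are positive semidefinite, so we may treat its entries as inner products of vectors.

Put
\[
p=x-ac,\qquad d=1-c\cdot c',\qquad f=1-y\cdot y'.
\]
For a function of two replicas, let $\int$ denote $\beta$ times its expectation. Let $\int_=$ and $\int_{\ne}$ denote the contributions of the events $i=i'$ and $i\ne i'$.

\begin{lemma}[Structure of the Limit]\label{lem:replica}
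In every limit array the following hold almost surely.
\begin{enumerate}
\item[(i)] There are constants $\theta\ge\theta_0$, $\chi\in[0,1]$, and $\omega\in[\omega_b,\sqrt b]$ such that $V'(\ell)=\theta$, $z\cdot y=\omega$, $\|z\|^2=b$, $p\cdot c=\chi$, $p\cdot x=a$, and $\|p\|^2=a(1-\chi)$.
\item[(ii)] $\int_{\ne}1=1$, $\ \int f=\omega/b$, and $\int_=ad=\chi$.
\item[(iii)] If $i\ne i'$, then $p\cdot c'=p\cdot x'=0$.
\item[(iv)] $f\le f_*:=1-\omega^2/b$.
\item[(v)] Let $d_*$ be the essential infimum of $d$ on $\{i\neq i'\}$. If $i=i'$, then $1-\chi-ad\ge(1+\chi+ad_*)^{-1}$.
\end{enumerate}
\end{lemma}

\subsection{Dynamics of the Potential}\label{sec:drift}
The next lemma is the central step.

\begin{lemma}[The Potential Increases]\label{lem:drift}
For large $N$, every $(t,g)$, and every maximizer in \eqref{eq:potential} with $\sqrt b\ge\varepsilon_0/2$,
\[
(\partial_t+\G)\Phi\ge\frac{\theta_0^2}{20(1+\sqrt b)} .
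\]
\end{lemma}

\begin{proof}
Suppose the bound fails along a sequence, and pass to a limit array. We write $\G\Phi$ and $\partial_t\Phi$ for the limits of these quantities. Put
\[
v=\omega/b,\qquad h=\theta+\omega+\chi,\qquad \zeta=z-hy,\qquad r=1-\chi-ad .
\]

\emph{Step 1: evaluating the generator.}
By \cref{lem:replica}(i), $M=py^\top+c\zeta^\top$, and so
\[
\Tr(M^\top M')=(1-f)\,p\cdot p'+(1-d)\,\zeta\cdot\zeta'+(p\cdot c'+p'\cdot c)(hf-\theta-\chi).
\]
Also $\|M\|_F^2=a(1-\chi)+\|\zeta\|^2-2\chi(\theta+\chi)$ and $\|\zeta\|^2=\zeta\cdot\zeta'+h^2f$. If $i=i'$, then $p-p'=a(c'-c)$, which gives $p\cdot p'=ar$ and $p\cdot c'=p'\cdot c=1-r$. If $i\ne i'$, these three products vanish by \cref{lem:replica}(iii). Hence
\begin{multline*}
\|M\|_F^2-\Tr(M^\top M')=h^2f+d\,(\zeta\cdot\zeta')\\
+\begin{cases}(a+2\theta+2\chi)\,ad+f\,\bigl(ar-2h(1-r)\bigr),&i=i',\\ a-(a+2\theta+2\chi)\chi,&i\ne i'.\end{cases}
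\end{multline*}
We integrate using \cref{lem:replica}(ii) and insert the result in \eqref{eq:gen}:
\begin{equation}\label{eq:exact}
2\,\G\Phi=h^2v-h-\theta+\int d\,(\zeta\cdot\zeta')+\int_=f\,\bigl(ar-2h(1-r)\bigr).
\end{equation}

\emph{Step 2: bounding the two integrals.}
Expanding $\zeta$ and using \cref{lem:replica}(iv),
\[
\zeta\cdot\zeta'=\frac{(b-h\omega)^2}{b}+h^2(f_*-f)\ge h^2(f_*-f)\ge0 .
\]
Let $m=\int_{\ne}(f_*-f)\in[0,1]$. The first integral in \eqref{eq:exact} is at least $d_*h^2m$. Next put
\[
s=v-f_*=(1+\omega)v-1=\frac{(\omega-\omega_b)(1+\omega+\omega_b)}{b}\ge0,
\]
so that $\int_=f=m+s$. With $\bar d=d_*+2/a$, \cref{lem:replica}(v) gives $ar\ge1/\bar d$ on $\{i=i'\}$. The second integral is therefore at least $(m+s)(1/\bar d-2h)$. The sum of the two is at least
\[
m\Bigl(\bar d h^2+\frac1{\bar d}-2h\Bigr)-\frac{2h^2}a-2hs\ \ge\ -\frac{2h^2}a-2hs,
\]
by the arithmetic--geometric mean inequality.

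\emph{Step 3: adding the time derivative.}
Let $j=h-(1+\omega)=\theta-(1-\chi)$. Then $hv-1=s+jv$ and $h^2v-h=hs+j(1+s)+j^2v$. Thus
\[
2\,\G\Phi\ge-(1-\chi)+j^2v-s(1+\omega)-2h^2/a .
\]
If $b<4$, then $s=0$ by \cref{lem:basic}(iii). If $b\ge4$, then $\omega_b\le\omega\le\sqrt b$ gives $s(1+\omega)\le6(\omega-\omega_b)$. By \eqref{eq:dt}, $2\partial_t\Phi=2(1-\chi)+6(\omega-\omega_b)$. In both cases,
\[
2(\partial_t+\G)\Phi\ge(1-\chi)+j^2v-2h^2/a .
\]
Now $v\ge\omega_b/b\ge1/(1+\sqrt b)$, and one of $1-\chi$ and $j$ is at least $\theta_0/2$. So the first two terms sum to at least $\theta_0^2/(4(1+\sqrt b))$. By \eqref{eq:amin}, the last term removes at most half of this. The limit of $(\partial_t+\G)\Phi$ is then at least $\theta_0^2/(16(1+\sqrt b))$, a contradiction.
\end{proof}

It remains to keep the maximizer $b$ away from $0$ and from large values. Call $g$ \emph{matched} if $\dist(C,U(g)B)\le\delta$, and \emph{regular} if $\|S(g)\|_F^2\le\alpha N$.

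\begin{lemma}\label{lem:range}
Let $N$ be large. Suppose that $g$ is not matched and that $\Psi(t,g)\ge\varepsilon_0$. Then every maximizer has $\sqrt b\ge\varepsilon_0/2$. If $g$ is also regular, then $\sqrt b\le1/\alpha$ and $\Psi(t,g)\le1+1/\alpha$.
\end{lemma}

\begin{proof}
By \cref{lem:walk}(i), every state has $e^\ell\|S(g)y\|>\delta_0$. Hence $\ell>\log\delta_0$ and $V(\ell)\ge-\varepsilon_0/4$. \Cref{lem:basic}(i) gives $\varepsilon_0\le\Psi\le\sqrt b+\varepsilon_0/2$. This proves the first claim and reduces the last claim to the second.

The same bound gives $\E\av{V(\ell)+1}\le\sqrt b+1\le V(1)/4$. By Markov's inequality, $\ell\le1$ with probability at least $3/4$ under $\E\av\cdot$. Therefore
\[
\E\av{\|S(g)y\|^2}\ge\tfrac34e^{-2}\delta_0^2\ge4.05\,\alpha .
\]
On the other hand, \cref{lem:basic}(iii) and $\omega_b\ge\sqrt b-\frac12$ give $\E\langle\|y-z/\sqrt b\|^2\rangle\le(1+o(1))/\sqrt b$. For regular $g$ we have $\E\|S(g)z\|^2\le\alpha b$. So $\E\av{\|S(g)y\|^2}\le2\alpha+(2+o(1))/\sqrt b$, which forces $\sqrt b\le1/\alpha$.
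\end{proof}

\begin{proof}[Proof of \cref{prop:core}]
Suppose \eqref{eq:hyp} holds. Run the walk for $T/\tau$ steps, and let $\Psi_k=\Psi(k\tau,g_k)$. At each step choose a maximizer measurably, and let $\Delta_k$ be the value of $(\partial_t+\G)\Phi$ there. By \cref{lem:basic}(ii), $\Delta_k\ge-K$ always.

We bound $\Psi_{k+1}$ from below by keeping the maximizer of step $k$. For fixed $N$, the derivatives of $\Phi$ in $t$ and along $s\mapsto e^{s\widehat G}g$, up to order three, are bounded uniformly in $(t,g,b',u)$. Indeed, $c$ and $y$ range over compact spheres, $V$ has bounded derivatives, and the Gaussian variables have bounded moments under $\E\av\cdot$ (\cref{app:basic}). If $\tau$ is small enough in terms of $N$, Taylor's formula gives
\[
\Psi_k\ge\Psi_0+\tau\sum_{l<k}\Delta_l+\mathcal M_k-\frac1N,
\]
where $(\mathcal M_k)$ is a centered martingale whose increments have variance at most $K\tau/N$. By Doob's inequality, $\max_k|\mathcal M_k|\to0$ in probability.

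Count each step as time $\tau$. Since every $U(g_k)$ is Haar distributed, \eqref{eq:hyp} implies that the time spent at matched $g_k$ tends to $0$ in probability. Let $t_k$ be the time spent at regular unmatched points before step $k$. With probability $1-o(1)$, the martingale, the term $1/N$, and the matched steps together cost less than $\varepsilon_0$. On this event, induction using $\Psi_0\ge2\varepsilon_0$ and \cref{lem:drift,lem:range} gives
\[
\Psi_k\ge\varepsilon_0+\gamma t_k\qquad\text{for all }k .
\]
At a regular unmatched step, $\Psi_k\le1+1/\alpha$. Hence the expected time spent at regular points is at most $(2+1/\alpha)/\gamma+o(1)$.

However, by \cref{lem:walk}(iii) and Markov's inequality, $g_k$ is regular with probability at least $1/2$ when $3/\alpha\le k\tau\le T$. The expected time at regular points is thus at least $(T-3/\alpha)/2-\tau=2(2+1/\alpha)/\gamma-\tau$. This is a contradiction.
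\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Write $\phi=\arccos\rho(B)$ and $\psi=\arcsin(\sigma(C)^{1/N})$. The function $U\mapsto\angle(C,UB)$ is $\frac\pi2$-Lipschitz in the Frobenius norm, so it concentrates on each of the two components of $O(N)$. Its two means differ by $O(N^{-1/2})$, because a reflection in a uniformly random hyperplane exchanges the components and moves any fixed point by $O(N^{-1/2})$ on average. It therefore suffices to show that $\E\angle(C,UB)\le(\phi-\psi)_++\delta/2$ for large $N$.

Suppose this fails along a sequence. Let $C'$ be the set of points within angle $(\phi-\psi)_++\delta/4$ of $C$. By concentration, $\PP(\dist(C',UB)\le\delta/16)\to0$. By L\'evy's inequality, $C'$ has at least the measure of a cap of radius $\phi+\delta/8$ for large $N$. If this radius is at least $\pi/2$, any one point of $UB$ lies in $C'$ with probability at least $1/2$, which is impossible. Otherwise,
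\[
\sigma(C')^{2/N}\ge\sin^2(\phi+\delta/8)-o(1)\ge1-\rho(B)^2+\tfrac12\sin^2(\delta/8),
\]
which contradicts \cref{prop:core}.

Finally, let $C$ be a cap with center $u$. Then $\sup_{y\in B}u\cdot Uy$ concentrates around $\rho(B)$, so $\angle(\{u\},UB)$ has mean $\phi+o(1)$. Subtracting the radius of $C$ shows that $\E\angle(C,UB)=(\phi-\psi)_++o(1)$.
\end{proof}

\section{Guarantees for Arbitrary Losses}\label{sec:loss}
Let $\F$ be a format with set of directions $B$, and write $D=D(\F)$. By \eqref{eq:D} and \cref{thm:main}, for fixed $\varepsilon,\delta>0$ and large $N$,
\begin{equation}\label{eq:near}
\sigma(C)^{2/N}\ge D+\varepsilon\quad\Longrightarrow\quad\PP\bigl(\angle(C,UB)\le\delta\bigr)\ge1-e^{-N/K}.
\end{equation}
This suffices for a Lipschitz loss. Accuracy is discontinuous, however, and the perplexity of a deep network may have a very large Lipschitz constant. We now remove the need for regularity.

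\subsection{From Proximity to Membership}
We first show that extra volume produces proportionally many nearby codewords.

\begin{lemma}[Counting Codewords]\label{lem:count}
Fix $\varepsilon,\delta>0$ and let $N$ be large. If $B$ is finite and $\sigma(C)^{2/N}\ge D+\varepsilon$, then with probability at least $1-e^{-N/K}$, at least $\sigma(C)(D+\varepsilon)^{-N/2}$ points of $UB$ lie within angle $\delta$ of $C$.
\end{lemma}

\begin{proof}
Let $v(r)$ be the measure of a cap of radius $r$. Fix $r\le\delta/3$ with $2r\le\sqrt{\varepsilon}/4$, and put $p=4(D+\varepsilon/2)^{N/2}/\sigma(C)$, which is at most $1$ for large $N$. Independently of $U$, draw a Poisson process on $\Sph$ with intensity $p\sigma/v(r)$. Let $C'$ be the part of $C$ within angle $r$ of its points.

We have $\E\sigma(C')=(1-e^{-p})\sigma(C)\ge2(D+\varepsilon/2)^{N/2}$. Points more than $2r$ apart are covered independently, so $\Var\sigma(C')\le v(2r)\E\sigma(C')$, and $v(2r)\le(2r)^{N-1}$. Thus $\sigma(C')^{2/N}\ge D+\varepsilon/2$ except with exponentially small probability. By \eqref{eq:near}, for any fixed $\eta\in(0,1)$, some point of $UB$ is within angle $\eta r$ of $C'$, again except with exponentially small probability.

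Such a point is within $\delta$ of $C$ and within $(1+\eta)r$ of a Poisson point. Given a $U$ for which the conclusion of the lemma fails, the probability that it exists is at most
\[
\frac{\sigma(C)}{(D+\varepsilon)^{N/2}}\cdot\frac{p\,v((1+\eta)r)}{v(r)}\le4(1+\eta)^N\Bigl(\frac{D+\varepsilon/2}{D+\varepsilon}\Bigr)^{N/2}.
\]
This is below $1/2$ when $\eta$ is small in terms of $\varepsilon$ and $N$ is large. Such $U$ therefore have exponentially small probability.
\end{proof}

For a finite format and $\eta>0$, the \emph{dithered format} is
\[
\F_{U,\eta}=\{s(Uy+\eta\xi_y):s>0,\ y\in B\},
\]
where the $\xi_y\sim\mathcal N(0,I/N)$ are independent. Like $U$, the dither is shared randomness, so it costs no bits.

\begin{theorem}[Every Format, Every Loss]\label{thm:exact}
Fix $\varepsilon,\eta>0$ and let $N\ge N_0(\varepsilon,\eta)$. Let $\F$ be a finite format, let $\Loss:\R^N\to\R$ be Borel, let $L\in\R$, and put
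\[
C=\{u\in\Sph:\Loss(su)\le L\text{ for some }s>0\}.
\]
If $\sigma(C)^{2/N}\ge D(\F)+\varepsilon$, then with probability at least $1-e^{-N/K}$ there is $q\in\F_{U,\eta}$ with $\Loss(q)\le L$.
\end{theorem}

\begin{proof}
The set $C$ is analytic, so we may replace it by a Borel subset of the same measure. For $u\in\Sph$, let $\varphi(u)$ be the probability that the direction of $u+\eta\xi$ lies in $C$, where $\xi\sim\mathcal N(0,I/N)$. By rotation invariance, $\sigma(C)=\int\varphi\,d\sigma=\int_0^1\sigma\{\varphi\ge s\}\,ds$. Since $\sigma(C)\ge\varepsilon^{N/2}$, there is $s\in[\sigma(C)/2,1]$ for which $C'=\{\varphi\ge s\}$ satisfies $s\,\sigma(C')\ge\sigma(C)/(KN)$. In particular $\sigma(C')^{2/N}\ge D+\varepsilon/2$.

Let $u\in C'$ and $\|u'-u\|\le\delta\le1$. At the point $u+\eta\xi$, the ratio of the Gaussian densities centered at $u'$ and at $u$ is
\[
\exp\Bigl(\frac N\eta\,\xi\cdot(u'-u)-\frac{N}{2\eta^2}\|u'-u\|^2\Bigr).
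\]
This is at least $e^{-K_1\delta N}$ outside an event of probability $\varepsilon^{N/2}/4\le s/2$, where $K_1$ depends only on $\varepsilon$ and $\eta$. Hence $\varphi(u')\ge\frac s2e^{-K_1\delta N}$. Applying \cref{lem:count} to $C'$, we find that with probability at least $1-e^{-N/K}$,
\[
\sum_{y\in B}\varphi(Uy)\ge\frac{e^{-K_1\delta N}}{KN}\Bigl(\frac{D+\varepsilon}{D+\varepsilon/2}\Bigr)^{N/2}.
\]
For small $\delta$, the right side grows exponentially. Given $U$, the dithers are independent, so they all miss with probability at most $\exp(-\sum_y\varphi(Uy))$.
\end{proof}

Rotating all the weights of a model at once is rarely practical. The next corollary uses a separate rotation for each group of weights, such as a neuron or a layer. Its hypothesis on the network can be tested by sampling.

\begin{corollary}[Noise Tolerance Implies Quantizability]\label{cor:noise}
Fix $\varepsilon,\eta>0$ and let $N$ be large. Split the weights into $n\le N^3$ groups $w_1,\dots,w_n\in\R^N$, with finite formats $\F_1,\dots,\F_n$. Let $\xi_l\sim\mathcal N(0,\Sigma_l)$ be independent, with $\Sigma_l\succ0$, and put $R_l^2=\|w_l\|^2+\Tr\Sigma_l$. Assume that
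\[
\det(\Sigma_l)^{1/N}\ge\bigl(D(\F_l)+\varepsilon\bigr)\frac{R_l^2}{N}\qquad\text{and}\qquad\|\Sigma_l\|_{\mathrm{op}}\le\frac{R_l^2}{\sqrt N}.
\]
Let $\Loss$ be Borel, with $\PP(\Loss(w_1+\xi_1,\dots,w_n+\xi_n)\le L)\ge1/2$. Rotate and dither the formats independently. Then with probability at least $1-e^{-N/K}$ they contain vectors $q_1,\dots,q_n$ with $\Loss(q_1,\dots,q_n)\le L$.
\end{corollary}

\begin{proof}
Let $p_l$ be the probability that $\Loss\le L$ when the first $l$ groups are set to $q_1,\dots,q_l$ and the others are noisy. Suppose $q_1,\dots,q_{l-1}$ have been chosen. If $q_l$ is replaced by $w_l+\xi_l$, then $p_l\in[0,1]$ has mean $p_{l-1}$. So the set $A$ of vectors $q_l$ for which $p_l\ge p_{l-1}-1/(4n)$ contains $w_l+\xi_l$ with probability at least $1/(4n)$.

Fix a small $\delta>0$. By Gaussian concentration, with probability at least $1-e^{-\sqrt N/K}$ we have both $\|w_l+\xi_l\|\le(1+\delta)R_l$ and $\xi_l^\top\Sigma_l^{-1}\xi_l\ge(1-\delta)N$. The second condition bounds the Gaussian density. Hence the part of $A$ in the ball of radius $(1+\delta)R_l$ has volume at least $(8n)^{-1}(2\pi e^{1-\delta})^{N/2}\det(\Sigma_l)^{1/2}$. That ball has volume at most $(2\pi e(1+\delta)^2R_l^2/N)^{N/2}$. The ratio of the two is a lower bound on the measure of the directions of $A$, and it is at least $(D(\F_l)+\varepsilon/2)^{N/2}$ for small $\delta$.

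The set $A$ is independent of the $l$-th rotation and dither, so \cref{thm:exact} provides $q_l\in A$. After $n$ steps, $p_n\ge1/4$. Since $p_n\in\{0,1\}$, it equals $1$.
\end{proof}

\subsection{Insights and Practical Implications}

\begin{remark}[How Many Bits a Model Needs]\label{rem:bits}
In the setting of \cref{thm:exact}, put $I=-N^{-1}\log_2\sigma(C)$. This number depends only on the network, the loss, and the tolerance $L$. A rotated format with $R$ bits per weight, dithered or not, succeeds with probability at most $2^{(R-I)N}$ by the union bound. So $R\ge I-o(1)$ is necessary. \Cref{thm:exact} shows that a fixed margin in
\[
\tfrac12\log_2\bigl(1/D(\F)\bigr)>I
\]
is sufficient, for bounded $I$. If a sequence of formats attains the Shannon limit $D=2^{-2R}+o(1)$ for squared error, the two conditions coincide for every loss. In general, the overhead of a format on any loss is at most its overhead $R-\frac12\log_2(1/D)$ on Gaussian squared error.
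\end{remark}

\begin{remark}[Comparing Formats]
The last assertion of \cref{thm:main} shows that, for each format, $D+\varepsilon$ cannot be replaced by $D-\varepsilon$ in \eqref{eq:near}. Gaussian error is therefore the exact worst-case figure of merit of a rotated format. This supports the practice of designing codebooks for a Gaussian source and then using them for other objectives \cite{quipsharp,qtip}. For example, the format of signs has $D\to1-2/\pi$, so it is worth $0.73$ bit per weight in the worst case. A two-bit format with $D=0.069$, the value reported for a trellis code in \cite{qtip}, is worth $1.93$ bits.
\end{remark}

\begin{remark}[Perplexity and Accuracy]
The loss $\Loss$ may be the population perplexity of a transformer, its error rate on a downstream task, or the indicator that any of several requirements fails. Suppose the network passes with probability $1/2$ when each weight in a group receives independent Gaussian noise of variance $s^2\|w_l\|^2/N$. By \cref{cor:noise}, every finite format with $D\le s^2/(1+s^2)-\varepsilon$ then suffices. No Lipschitz constant or Hessian enters the statement.
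\end{remark}

\section{Calibration Error in an Arbitrary Format}\label{sec:calibration}
We return to the objective analyzed in \cite{source}. No dither is needed here, and the format may have continuous parameters.

\begin{theorem}[Geometric-Mean Bound]\label{thm:calibration}
Fix $\varepsilon>0$ and let $N\ge N_0(\varepsilon)$. Let $\F$ be any format, $X\in\R^{m\times N}$, and $w\in\R^N$. Suppose $\lambda>0$ satisfies
\begin{equation}\label{eq:lambda}
\lambda\ge\bigl(D(\F)+\varepsilon\bigr)\det(X^\top X+\lambda I)^{1/N}.
\end{equation}
Then with probability at least $1-e^{-N/K}$ there is $q\in U\F$ with
\[
\|Xw-Xq\|\le\bigl(\sqrt\lambda+\varepsilon\|X\|_{\mathrm{op}}\bigr)\|w\|.
\]
\end{theorem}

\begin{proof}
We may assume $Xw\ne0$ and $\sqrt\lambda\le\|X\|_{\mathrm{op}}$, since otherwise $q=0$ works. Let $\Gamma=\lambda(X^\top X+\lambda I)^{-1}$. Then $\det(\Gamma)^{1/N}\ge D+\varepsilon$ and $X^\top X\Gamma=\lambda(I-\Gamma)$. For a small $\eta>0$, put
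\[
\bar w=(I-\Gamma)w,\qquad R^2=\min\Bigl\{\frac{N\|\bar w\|^2}{\Tr(I-\Gamma)},\ \frac{\|w\|^2}\eta\Bigr\},\qquad \widetilde w=\bar w+R\,\Gamma^{1/2}u,
\]
where $u$ is uniform in the unit ball. Since $\E uu^\top\preceq I/N$,
\begin{align*}
\E\|\widetilde w\|^2&\le\|\bar w\|^2+R^2\Tr(\Gamma)/N\le(1+\eta)R^2,\\
\E\|X(w-\widetilde w)\|^2&\le\lambda\,w^\top\Gamma(I-\Gamma)w+\lambda\|\bar w\|^2=\lambda\,w^\top(I-\Gamma)w\le\lambda\|w\|^2 .
\end{align*}
By concentration on the ball and Markov's inequality, the conditions $\|\widetilde w\|\le(1+\eta)R$ and $\|X(w-\widetilde w)\|^2\le(1+\eta)\lambda\|w\|^2$ hold together with probability at least $\eta/3$. Comparing volumes, the directions of such $\widetilde w$ have measure at least
\[
\tfrac\eta3\det(\Gamma)^{1/2}(1+\eta)^{-N}\ge(D+\varepsilon/2)^{N/2}
\]
when $\eta$ is small and $N$ is large. By \eqref{eq:near}, some $q\in U\F$ is within $2\delta\|\widetilde w\|\le4\delta\|w\|/\sqrt\eta$ of such a $\widetilde w$. Taking $\eta\le\varepsilon$ and $\delta=\varepsilon\sqrt\eta/8$ finishes the proof.
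\end{proof}

\begin{remark}[Comparison to OPTQ]
Let $\widehat X=\left(\begin{smallmatrix}X\\ \sqrt\lambda I\end{smallmatrix}\right)$, and let $s_j$ be the distance from its $j$-th column to the span of the later columns. By \cite{source}, the regularized squared error of OPTQ is $\sum_jr_j^2s_j^2$, where the $r_j$ are its rounding errors. When these have comparable size, the error is governed by the arithmetic mean of the $s_j^2$. The quantity $\det(X^\top X+\lambda I)^{1/N}$ in \eqref{eq:lambda} is their geometric mean. When $\lambda$ is small compared with the spectrum of $X^\top X$, the leading term of our bound is about $\sqrt{D+\varepsilon}\,\|w\|$ times the geometric mean of the singular values of $X$. This addresses the existence side of the question in \cite{lower}, for rotated formats.
\end{remark}

\begin{remark}[Whole Layers]
The failure probability is exponentially small, so one rotation serves all columns of a weight matrix $W\in\R^{N\times N'}$ when $\log N'=o(N)$. This covers per-channel and group scaling. Formats that couple the columns, such as low-rank corrections or low-rank scales, are covered by applying \cref{thm:calibration} in dimension $NN'$ with data matrix $I\otimes X$. The normalized determinant is unchanged, but the rotation then acts on all entries of $W$.
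\end{remark}

\section{Conclusions and Future Works}
We proved that caps are asymptotically the hardest sets to approach with a randomly rotated copy of any subset of the sphere. For quantization, this means that the Gaussian error of a format and the volume of the acceptable weights give a guarantee for any network and any loss. For each format, no better guarantee is possible in terms of volume alone.

Three limitations suggest further work. First, our theorems show that good quantized weights exist, and they do not say that OPTQ or any other efficient method finds them. Second, we use Haar rotations, and for joint losses we use an independent one for each group. Fast structured rotations, and rotations shared between interacting groups, are not covered. Third, \cref{lem:drift} is proved by compactness, so the dimension $N_0$ is not explicit.

\appendix

\section{Proofs of Lemmas for the Isoperimetric Theorem}

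\subsection{Proof of \cref{lem:walk}}\label{app:walk}
(i) Let $\tilde c=O_3c_0$, $\tilde y=O_4y_0$, and $s=e^\ell\|S(g)y\|$. The decomposition of $g$ gives $e^\ell S(g)y=\tanh(\Lambda)\tilde c+\tilde y$. Hence $\|\tanh(\Lambda)\tilde c\|\ge1-s$. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
\[
\|(I-\tanh\Lambda)\tilde c\|^2\le1-(1-s)^2\le2s .
\]
Thus $\|c_0-U(g)y_0\|=\|\tilde c+\tilde y\|\le s+\sqrt{2s}\le\delta$.

(ii) The first half of $e^{s\widehat G}(c,y)$ is $c+sGy+\frac{s^2}2GG^\top c+O(s^3)$. With $A=c^\top Gy$, the logarithm of its norm is
\[
sA+\tfrac{s^2}2\bigl(\|Gy\|^2+\|G^\top c\|^2-2A^2\bigr)+O(s^3).
\]
We have $\E GG^\top=I$, $\E A^2=1/N$, and $\E[A\,Gy]=c/N$. This gives the formulas for $\ell$. Dividing by the norm gives $\dot c=Gy-Ac$ and
\[
\G c=\Bigl(\frac12-\frac1N-\Bigl(1-\frac1N\Bigr)+\frac1{2N}\Bigr)c=-\frac12\Bigl(1-\frac1N\Bigr)c .
\]
The computation for $y$ is symmetric.

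(iii) Let $Y=g_{21}g_{11}^{-1}=O_2\tanh(\Lambda)O_1^\top$, where $g_{11},g_{21}$ are the left blocks of $g$. Put $m=\|Y\|_F^2/N$, so that $\|S(g)\|_F^2/N=1-m$. Multiplying $g$ by $e^{s\widehat G}$ changes $Y$, up to $O(s^3)$, into
\begin{multline*}
\bigl(Y+sG^\top+\tfrac{s^2}2G^\top GY\bigr)\bigl(I+sGY+\tfrac{s^2}2GG^\top\bigr)^{-1}\\
=Y+s(G^\top-YGY)+s^2\bigl(YGYGY-\tfrac12G^\top GY-\tfrac12YGG^\top\bigr)+O(s^3).
\end{multline*}
Since $\E[GYG]=Y^\top/N$, the coefficient of $s^2$ has mean $-Y+YY^\top Y/N$, and $\E\|G^\top-YGY\|_F^2=N(1+m^2)-2m$. As $\|Y\|_{\mathrm{op}}\le1$, we get $\G m=(1-m)^2+O(1/N)$.

By Jensen's inequality, $\mu_k=\E(1-m(g_k))$ satisfies $\mu_{k+1}\le\mu_k-\tau\mu_k^2+K\tau/N$ for small $\tau$. The map $\mu\mapsto\mu-\tau\mu^2$ is increasing and $1$-Lipschitz on $[0,1]$, and it sends $1/(1+t)$ to at most $1/(1+t+\tau)$. The claim follows by induction.

\subsection{Proof of \cref{lem:basic}}\label{app:basic}
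Call $z$ and the tensors $J_k,J_k'$ the \emph{shared variables}, and call $(x_i,(J''_{k,i})_k)$ the \emph{mark} of $i$. Let $Z_i=\sum_{c_0,y_0}e^{\beta NH}$, so that $Z=\sum_i\pi_iZ_i$. By \cref{lem:facts}(iii),
\begin{equation}\label{eq:cascade}
\frac{\E\log Z}{\beta N}=\frac1N\,\E\log\E_{\mathrm{mark}}Z_1^{1/\beta}.
\end{equation}
Moreover, given the shared variables, the marks of distinct indices sampled under $\E\av\cdot$ are independent, with density proportional to $Z_1^{1/\beta}$ relative to their original law.

\emph{Moments.}
Let $\|J\|$ be the norm of a tensor as a multilinear form. A net argument gives $\E\|J_k\|\le K(1+k)\sqrt N$. Put
\[
R=\|x_i\|+\|z\|+\sqrt{\nu/N}\sum_{k\le\log N}(1+k)^2\bigl(\|J_k\|+\|J_k'\|+\|J''_{k,i}\|\bigr).
\]
Under the original law, $R$ has bounded mean and is a $K/\sqrt N$-Lipschitz function of standard Gaussians. So $\E e^{3NR}\le e^{KN}$. Setting the mark to zero changes $H$ by at most twice the mark's contribution to $R$. The density above is therefore at most $e^{2NR+KN}$. It follows that $\E\av{\mathbf 1_{R>s}}\le e^{N(K-s)}$, and $R$ has bounded moments.

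The perturbation in \eqref{eq:score}, and its first two derivatives in $(\ell,c,y)$ measured in operator norm, are at most $K\sqrt\nu(1+R)$. In particular, the perturbation changes \eqref{eq:cascade} by $o(1)$. Hence every maximizer in \eqref{eq:potential} has $\sum_j(u_j-1)^2=o(1)$.

\emph{Proof of (i).}
The norm of $x\sim\mathcal N(0,aI/N)$ has density $\exp(N[\frac12\log(er^2/a)-r^2/(2a)]+o(N))$ at $r>0$. Since
\[
r-\frac{r^2}{2a}+\frac12\log\frac{er^2}a=k_1(a)-\frac{(r-a)^2}{2a}+\log\frac ra\le k_1(a)+\frac1{2a},
\]
Laplace's method gives $N^{-1}\log\E e^{N\|x\|}\le k_1(a)+1/(2a)+o(1)$. Let $Z^0$ be $Z$ with the term $-V(\ell)$ removed from $H$. Jensen's inequality gives $\log Z\le\log Z^0-\beta N\av{V(\ell)}$. By \eqref{eq:cascade},
\[
\frac{\E\log Z^0}{\beta N}\le\frac{2\log(3a_0)}\beta+k_1(a)+\frac1{2a}+\sqrt b+o(1).
\]
This proves the upper bound.

At $(0,g_0)$ all states have $\ell=0$. Take $u_j=1$, and define $\rho_0>0$ by $\rho_0^2=\rho(B)^2-\varepsilon/2$. This is possible since \eqref{eq:hyp} implies $\rho(B)^2\ge\varepsilon$. Then $\rho(B_0)\ge\rho(B)-1/a_0\ge\rho_0$. Choose $\sqrt b=\rho_0/(1-\rho_0^2)\le2/\varepsilon$, for which the maximum defining $k_2(b)$ is attained at $\rho_0$. Then
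\[
\E\max_{y\in B_0}z\cdot y-k_2(b)\ge-\tfrac12\log(1-\rho_0^2)-o(1).
\]
The direction of $x$ is independent of its norm and lies in $OC$ with probability $\sigma(C)$. In that case $\max_{c\in OC_0}x\cdot c\ge(1-\frac1{2a_0^2})\|x\|$. Restricting $\|x\|$ to a small neighborhood of $a_0$ gives
\[
\frac1N\log\E\max_{c\in OC_0}e^{Nx\cdot c}\ge\frac{\log\sigma(C)}N+k_1(a_0)-\frac1{2a_0}-o(1).
\]
Together with \eqref{eq:hyp} and \eqref{eq:cascade}, these bounds yield $\Psi(0,g_0)\ge\frac12\log(1+\varepsilon/2)-\frac1{2a_0}-o(1)\ge\varepsilon/8$.

\emph{Proof of (ii) and (iii).}
Apart from the perturbation, \cref{lem:walk}(ii) gives $\dot H=\Tr(G^\top M)$ and $\G H=-V'(\ell)-\frac12(x\cdot c+z\cdot y)+O((1+R)/N)$. The perturbation changes $M$, in Frobenius norm, and $\G H$ by at most $K\sqrt\nu(1+R)$. Differentiating $\log Z$ gives
\[
\dot\Phi=\E\langle\dot H\rangle,\qquad \G\Phi=\E\av{\G H}+\frac{\beta N}2\,\E_G\E\bigl[\langle\dot H^2\rangle-\langle\dot H\rangle^2\bigr].
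\]
The entries of $G$ are centered and uncorrelated with variance $1/N$. This proves \eqref{eq:gen} and the claims on $\dot\Phi$.

Writing $x_i$ and $z$ as multiples of standard Gaussians, we find
\[
2a\,\partial_a\Phi=\E\av{x\cdot c}-a-1+o(1),\qquad 2b\,\partial_b\Phi=\E\av{z\cdot y}-\omega_b+o(1).
\]
This gives \eqref{eq:dt}. At a maximizer with $b>0$ we have $\partial_b\Phi\ge0$. Equality holds unless $b$ is at its upper limit, which is at least $4$. This proves (iii).

\subsection{Proof of \cref{lem:replica}}\label{app:replica}
\emph{Step 1: concentration.}
Let $F(u)=(\beta N)^{-1}\log Z$. By \cref{lem:facts}(iii), $F(u)$ differs from $N^{-1}\log\E_{\mathrm{mark}}Z_1^{1/\beta}$ by at most $K/N$ in $L^1$. The latter is a $K/\sqrt N$-Lipschitz function of the standard Gaussians underlying the shared variables. Thus $\E|F(u)-\E F(u)|\le K/\sqrt N$.

Let $u$ belong to a maximizer, let $e_j$ be the $j$-th coordinate vector, and put $m_j=2(u_j-1)$ and $s=N^{-1/4}$. Maximality gives $\E F(u\pm se_j)-\E F(u)\le\pm sm_j+s^2$. By Jensen's inequality and $e^{|t|}\le e^t+e^{-t}$,
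\[
s\av{|\nu W_j-m_j|}\le\frac{\log2}{\beta N}+\max_\pm\bigl\{F(u\pm se_j)-F(u)\mp sm_j\bigr\}.
\]
The right side has mean at most $K/\sqrt N$. Therefore
\begin{equation}\label{eq:conc}
\E\av{\bigl|W_j-\E\av{W_j}\bigr|}\le K\nu^3 .
\end{equation}
In the limit, $x\cdot c$, $z\cdot y$, and $V'(\ell)$ are constants, which we call $a+\chi$, $\omega$, and $\theta$. Clearly $\|z\|^2=b$, and $\omega\ge\omega_b$ by \cref{lem:basic}(iii).

\emph{Step 2: the linear identities.}
By \cref{lem:facts}(iii), $\E\av{\mathbf 1_{i\ne i'}}=1/\beta$. Gaussian integration by parts gives
\[
\E\av{z\cdot y}=(1+\nu u_2)\beta b\,\E\av f,\qquad
\E\av{x\cdot c}=(1+\nu u_1)\beta a\,\E\av{1-\mathbf 1_{i=i'}\,c\cdot c'}.
\]
These are the identities in (ii), and they show that $\chi\ge0$.

\emph{Step 3: the vector $p$.}
Condition on the shared variables and on the tensors in the mark. Put $\iota=1+\nu u_1$. Then $x$ has density proportional to $e^{-NQ(x)}$, where $Q=\|x\|^2/(2a)-(\beta N)^{-1}\log Z_1$. Thus
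\[
\nabla Q=x/a-\iota\,\E[c\mid x],\qquad \nabla^2Q=I/a-\beta N\iota^2\operatorname{Cov}(c\mid x).
\]
For an affine vector field $Y(x)$, let $A=Y\cdot(x/a-\iota c)$ and $\bar A=\E[A\mid x]=Y\cdot\nabla Q$. Integration by parts gives $\E\bar A=\operatorname{div}(Y)/N$ and
\[
\Var\bar A=\tfrac1N\E[Y\cdot\nabla\bar A]=\tfrac1N\E\bigl[((\nabla Y)Y)\cdot\nabla Q+\|Y\|^2/a\bigr]-\beta\,\E\Var(A\mid x).
\]
Since $\beta\ge1$, the first term on the right bounds $\Var A$.

Taking $Y=x$ gives $\E(A-1)^2\le(1+\E\|x\|^2/a)/N$. So $p\cdot x=a$ in the limit. Then $\|p\|^2=p\cdot x-a\,p\cdot c=a(1-\chi)$, which shows that $\chi\le1$ and completes (i). Taking $Y$ constant gives $\E A^2\le\|Y\|^2/(aN)$. On $\{i\ne i'\}$ the two replicas are independent given the shared variables, so we may take $Y=c'$ or $Y=x'$. This proves (iii).

For later use, (i) and (iii) give $\|x\|^2=a(1+a+\chi)$ and, for $i\ne i'$, $x\cdot x'=a^2(1-d)$. Hence
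\begin{equation}\label{eq:xdist}
\|x-x'\|^2=2a(1+\chi+ad)\qquad\text{on }\{i\ne i'\}.
\end{equation}

\emph{Step 4: the Ghirlanda--Guerra identities.}
Let $W_j$ be one of the tensor terms. Its covariance between replicas $l$ and $l'$ is $\psi_{ll'}/N$, where $\psi$ is $(y\cdot y')^k$, $(c\cdot c')^k$, or $\mathbf 1_{i=i'}(c\cdot c')^k$. For a bounded continuous function $\varphi$ of the array of the first $n$ replicas, Gaussian integration by parts gives
\[
\E\av{\varphi\,W_j^{(1)}}=\beta\nu u_j\,\E\Bigl\langle\varphi\Bigl(\sum_{l=1}^n\psi_{1l}-n\psi_{1,n+1}\Bigr)\Bigr\rangle,\qquad
\E\av{W_j}=\beta\nu u_j\bigl(1-\E\av{\psi_{12}}\bigr).
\]
Here $W_j^{(1)}$ is the value at the first replica. We use \eqref{eq:conc} and divide by $\beta\nu u_j$. In the limit,
\begin{equation}\label{eq:gg}
n\,\E[\varphi\,\psi_{1,n+1}]=\E\varphi\,\E\psi_{12}+\sum_{l=2}^n\E[\varphi\,\psi_{1l}].
\end{equation}
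By polynomial approximation and a monotone class argument, \eqref{eq:gg} holds for every bounded measurable $\varphi$ and every bounded measurable function $\psi$ of $f$, or of the pair $(d,\mathbf 1_{i=i'})$. By symmetry, any of the first $n$ replicas may take the place of the first.

We use \eqref{eq:gg} only through the following \emph{extension rule}. Let $\mathcal R$ be a relation between two replicas, defined in terms of $f$ or of $(d,\mathbf 1_{i=i'})$, that has probability $\pi>0$. Let $\mathcal I\subset\{1,\dots,n\}$ be nonempty. Let $\mathcal E$ be an event of positive probability for the first $n$ replicas, on which at most $n-|\mathcal I|$ ordered pairs $(l,l')$ with $l\in\mathcal I$, $l'\le n$, $l'\ne l$ fail $\mathcal R$. By \eqref{eq:gg}, the expected number of $l\in\mathcal I$ for which $(l,n+1)$ fails $\mathcal R$, given $\mathcal E$, is at most
\[
\frac{|\mathcal I|(1-\pi)+n-|\mathcal I|}n<1 .
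\]
So with positive probability $\mathcal E$ occurs and replica $n+1$ is related to every member of $\mathcal I$. In particular, for every $n$, with positive probability $n$ replicas are pairwise related.

\emph{Step 5: proof of (iv).}
The vectors $\tilde y=y-(\omega/b)z$ satisfy $\|\tilde y\|^2=f_*$ and $\tilde y\cdot\tilde y'=f_*-f$. Suppose $f>f_*+\eta$ with positive probability, for some $\eta>0$. The extension rule gives arbitrarily many such vectors with pairwise inner products below $-\eta$. Their sum would have negative squared norm, which is impossible.

\emph{Step 6: proof of (v).}
Let $r_1$ be any number for which the relation $\{i=i',\ 1-\chi-ad<r_1\}$ has positive probability. Let $d_1>d_*$, so that $\mathcal R=\{i\ne i',\ d<d_1\}$ has positive probability too.

By the extension rule, with positive probability replicas $1,\dots,n$ pairwise satisfy the first relation. They share one vector $x$. We now add $n$ more replicas, one at a time, each $\mathcal R$-related to replica $1$ and to those already added. To do so, let $\mathcal I$ consist of replica $1$ and the added replicas. By \eqref{eq:xdist}, an added replica is also $\mathcal R$-related to replicas $2,\dots,n$. The only failing pairs are $(1,2),\dots,(1,n)$, so the rule applies at each stage.

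Consider the resulting configuration. Let $\bar p$ be the average of $p$ over the first $n$ replicas, and let $\bar x$ be the average of the vectors $x^{(l)}$ of the added ones. Replicas with the same index have $p\cdot p'=a(1-\chi-ad)$, so
\[
\|\bar p\|^2\le(1-1/n)\,ar_1+a/n .
\]
By (i) and (iii), $\bar p\cdot(x-\bar x)=a$. By \eqref{eq:xdist},
\begin{align*}
\|x-\bar x\|^2&=\frac1n\sum_l\|x-x^{(l)}\|^2-\frac1{2n^2}\sum_{l,l'}\|x^{(l)}-x^{(l')}\|^2\\
&\le2a(1+\chi+ad_1)-(1-1/n)\,a(1+\chi+ad_*).
\end{align*}
Apply the Cauchy--Schwarz inequality, and let $n\to\infty$ and $d_1\downarrow d_*$. We obtain $1\le r_1(1+\chi+ad_*)$, which proves (v).

\section{Standard Facts}\label{app:facts}
Items (i) and (ii) can be found in \cite{ledoux,ms}, and item (iii) in \cite[Section~2.2]{panchenko}.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] (L\'evy) Among nonempty subsets of $\Sph$ of a given measure, a cap minimizes the measure of each angular neighborhood. The measure $v(r)$ of a cap of radius $r\le\pi/2$ satisfies $v(r)\le\sin^{N-1}r$ and $v(r)^{1/N}=\sin r+o(1)$, uniformly in $r$. Also $v(tr)\le t^{N-1}v(r)$ for $t\ge1$.
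\item[(ii)] A $1$-Lipschitz function on $\Sph$, on the unit ball, or on $SO(N)$ with the Frobenius norm deviates from its mean by more than $s$ with probability at most $Ke^{-Ns^2/K}$, for an absolute constant $K$. For a standard Gaussian vector the bound is $2e^{-s^2/2}$.
\item[(iii)] Let $\beta>1$, and let $(\tilde\pi_i)$ be a Poisson process on $(0,\infty)$ with intensity $\beta^{-1}s^{-1-1/\beta}ds$. The Poisson--Dirichlet weights are $\pi_i=\tilde\pi_i/\sum_l\tilde\pi_l$. They satisfy $\E\sum_i\pi_i^2=1-1/\beta$, and $\log\sum_l\tilde\pi_l$ is integrable. Attach independent, identically distributed marks to the points, and let $Z_i>0$ be an integrable function of the $i$-th mark. Then the marked process with points $\tilde\pi_iZ_i/(\E Z_1^{1/\beta})^\beta$ has the law of $(\tilde\pi_i)$ with independent marks, whose density relative to the original mark law is $Z_1^{1/\beta}/\E Z_1^{1/\beta}$.
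\end{enumerate}
\end{lemma}

\end{document}
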